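\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\env}{\mathit{env}}
\newcommand{\view}{\mathit{view}}

\title{A Short Proof that Finite Counterexamples Suffice\\
for Safety LTL in Weakly Ordered Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A specification of a distributed system can be refuted by a set of input paths such that every implementation fails on one of them. Finkbeiner and Tentrup showed that, for syntactically safe LTL formulas and weakly ordered architectures, finitely many paths suffice whenever the specification is unrealizable. Their proof depends on a bound on the size of implementations that comes from distributed synthesis with tree automata. We give a short, direct proof of the same theorem. It turns any implementation that avoids errors for sufficiently many steps into a finite-state implementation that avoids them forever, by letting each process replace its observations with a short representative. The only result we import is the translation of a safety formula into an automaton on finite words. For the same formulas and architectures, the argument also gives an explicit counterexample, a decision procedure, and a bound on the size of implementations.
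\end{abstract}

\section{Introduction}

When a specification of a distributed system has no implementation, its designer would like to see why. Often a few scenarios explain the failure. Suppose that a process must announce an input bit one step after it appears, but learns about the input only through a relay that adds a step of delay. When the announcement is due, the scenario where the bit is set and the scenario where it is not still look alike to the process. Whatever it announces is wrong in one of them.

Finkbeiner and Tentrup~\cite{FT15} call such a set of scenarios a \emph{counterexample to realizability}. Their completeness theorem~\cite[Theorem~5.6]{FT15} says that a syntactically safe formula of linear-time temporal logic (LTL) is unrealizable in a weakly ordered architecture exactly when it has a finite counterexample. The difficulty lies in the different ranges of the two notions: realizability asks for a \emph{finite-state} implementation, while a counterexample has to defeat \emph{all} implementations. The original proof takes a bound on the size of implementations from the synthesis algorithm of Finkbeiner and Schewe~\cite{FS05}, and then bounds the time to the first error for implementations of that size. Most of the work is thus done by the synthesis algorithm, which transforms the architecture and eliminates the processes one at a time using alternating tree automata.

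In this paper, we prove the theorem directly. We start with an arbitrary implementation that makes no error in its first $d$ steps, for an explicit number $d$. In a weakly ordered architecture, the indistinguishability relations of the processes form a chain (Lemma~\ref{lem:chain}). Descending the chain, we choose a representative for every situation, in such a way that each process can tell from its own observations what it would have observed in the representative (Lemma~\ref{lem:rep}). If all processes pass to the representative after every step, they need only finite memory and never leave the part of the implementation that is known to be correct (Proposition~\ref{prop:fold}). These three steps are the whole proof. We use no tree automata, solve no game, and leave the architecture unchanged. For safety formulas, the size bound that the original proof imports comes out as a corollary.

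\paragraph{Related Work.}
Distributed realizability is undecidable in general and decidable for pipelines~\cite{PR90}. The tree-automata approach was extended to further architectures in~\cite{KV01b} and to all architectures without information forks in~\cite{FS05}. Lemma~\ref{lem:chain} is a semantic form of the observation in~\cite{FS05} that, in such architectures, the processes are ordered by their ability to simulate each other. More liberal information hierarchies are studied in~\cite{BMB18}.

Two further ideas in our proof are known from games with imperfect information. The first is to describe hierarchical knowledge by nested sets of states. It goes back to Peterson and Reif~\cite{PR79}, and appears as homomorphic equivalence of epistemic models in the work of Berwanger, Kaiser, and Puchala~\cite{BKP11}, who use it to construct a game of perfect information. The second is to obtain a finite-state strategy by retracting a given strategy onto a part of itself. This is the approach of Berwanger, Mathew, and Ramanujam~\cite{BMR16}, which is the closest to ours and was recently applied to message adversaries~\cite{BBF26}. They treat $\omega$-regular objectives, start from a winning strategy, and apply successive retractions that are controlled by progress measures.

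To derive completeness from these results, one would first use K\"onig's lemma to obtain a strategy that wins forever, then present the architecture as a suitable game, and finally invoke the general theorem. Our contribution is that, for safety, a single explicit map replaces all of this. The map never increases length and omits some length up to $d$, and so it works for an implementation that is only known to be correct for $d$ steps.

\section{Distributed Realizability}

We recall the setting of~\cite{FT15}. Like the original theorem, our result concerns systems without faults. Throughout, $V$ is a finite set of Boolean variables.

\paragraph{Safety LTL.}
LTL formulas have their usual meaning on words in $(2^V)^\omega$. A formula is \emph{syntactically safe} if it is built from variables and negated variables using $\land$, $\lor$, Next~$\bigcirc$, Globally~$\Box$, Weak Until, and Release. We need one standard fact about these formulas, which does not involve processes or strategies.

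\begin{proposition}[Kupferman and Vardi~\cite{KV01a}]\label{prop:nfa}
From a syntactically safe formula $\varphi$ one can compute a nondeterministic finite-word automaton $\mathcal N=(Q,q_0,\delta,F)$ over the alphabet $2^V$, with $|Q|=2^{O(|\varphi|)}$, such that an infinite word violates $\varphi$ if, and only if, $\mathcal N$ accepts one of its prefixes.
\end{proposition}

\noindent
We call the states in $F$ \emph{error states}.

\paragraph{Architectures.}
An \emph{architecture} $\mathcal A$ has a set $P$ of $n\ge1$ processes and an environment $\env\notin P$. Each variable has exactly one writer, so $V$ is the disjoint union of output sets $O_r$ for $r\in P\cup\{\env\}$. The variables in $O_\env$ are the external inputs. Each process $p$ reads a set $I_p\subseteq V$. There is an edge from $r$ to $p$, labeled with $O_r\cap I_p$, whenever this set is nonempty. Cycles and variables with several readers are allowed.

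An \emph{information fork} consists of two distinct processes $p,p'$, a set $P'\subseteq P\cup\{\env\}$ that contains $\env$ but neither $p$ nor $p'$, and a set $V'\subseteq V\setminus(I_p\cup I_{p'})$, such that
\begin{itemize}
\item every member of $P'$ is reachable from $\env$, within $P'$, along edges whose labels meet $V'$, and
\item there are $r,r'\in P'$, possibly equal, for which the labels $O_r\cap I_p$ and $O_{r'}\cap I_{p'}$ are incomparable under inclusion.
\end{itemize}
The architecture is \emph{weakly ordered} if it has no information fork.

\paragraph{Implementations.}
For a finite word $w=w_0\dots w_{k-1}$ over $2^V$, the \emph{view} of process $p$ is
\[
\view_p(w)=(w_0\cap I_p)\dots(w_{k-1}\cap I_p).
\]
It has the same length as $w$, even if $I_p$ is empty. An \emph{implementation} $f$ consists of a function $f_p:(2^{I_p})^*\to2^{O_p}$ for each $p\in P$. It is \emph{finite-state} if every $f_p$ is computed by a finite Moore machine. A finite or infinite word $w$ \emph{follows} $f$ if
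\[
w_k\cap O_p=f_p(\view_p(w_0\dots w_{k-1}))
\qquad\text{for all positions $k$ and all $p\in P$.}
\]
A finite word that follows $f$ is a \emph{history} of $f$. Each \emph{path} $\sigma\in(2^{O_\env})^\omega$ determines a unique infinite word $\sigma^f$ that follows $f$ and has external inputs $\sigma$. The implementation \emph{satisfies} $\varphi$ if $\sigma^f\models\varphi$ for all paths $\sigma$. The formula is \emph{realizable} in $\mathcal A$ if some finite-state implementation satisfies it.

\section{Counterexamples to Distributed Realizability}

A set $\mathcal P$ of paths is a \emph{counterexample} for $\varphi$ in $\mathcal A$ if for every implementation $f$, finite-state or not, there is a path $\sigma\in\mathcal P$ with $\sigma^f\not\models\varphi$. It is \emph{finite} if it contains finitely many paths. In~\cite{FT15}, this definition is phrased in Coordination Logic, where $O_\env$ is the set of external coordination variables and $\sigma^f$ corresponds to the extension of $\sigma$.

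The relay from the introduction is an example from~\cite{FT15}. One process reads the external input $a$ and writes $b$, a second reads $b$ and writes $z$, and the specification is
\[
\Box\big((a\land\bigcirc z)\lor(\neg a\land\bigcirc\neg z)\big).
\]
The value of $b$ at position $0$ does not depend on the path, and hence neither does the value of $z$ at position $1$. Therefore $\{\emptyset^\omega,\{a\}^\omega\}$ is a counterexample.

In general, we try all external inputs for $d$ steps. That is, we use the finite set
\[
\mathcal P_d=\{\,u\,\emptyset^\omega \mid u\in(2^{O_\env})^d\,\}.
\]

\section{Completeness}

Fix a weakly ordered architecture $\mathcal A$ with $n$ processes, a syntactically safe formula $\varphi$, and its automaton $\mathcal N$. Let
\[
d=\exp_n(|Q|),\qquad\text{where }\exp_0(m)=m\text{ and }\exp_{i+1}(m)=2^{\exp_i(m)}.
\]
A \emph{configuration} of an implementation $f$ is a pair $x=(w,q)$, where $w$ is a history of $f$ and $q$ is a state that $\mathcal N$ can reach from $q_0$ by reading $w$. We call $q$ the \emph{state} of $x$, and write $|x|=|w|$ and $\view_p(x)=\view_p(w)$. For two configurations of $f$, we write $x\sim_p y$ if $\view_p(x)=\view_p(y)$. This is an equivalence relation, and equivalent configurations have the same length.

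\paragraph{Ordering the Processes.}
The absence of information forks enters the proof only through the following lemma.

\begin{lemma}\label{lem:chain}
For every implementation, the relations $\sim_p$, $p\in P$, form a chain under inclusion.
\end{lemma}

\begin{proof}
Let $p\ne p'$ be processes. Put $V'=V\setminus(I_p\cup I_{p'})$, and let $P'$ consist of $\env$ and all processes reachable from it along edges whose labels meet $V'$. No such edge enters $p$ or $p'$, so $p,p'\notin P'$. Let $X$ be the set of variables written by members of $P'$. If $X$ met both $I_p\setminus I_{p'}$ and $I_{p'}\setminus I_p$, the writers of two such variables would have edges to $p$ and $p'$ with incomparable labels, which gives an information fork. By symmetry, we may thus assume $X\cap I_{p'}\subseteq I_p$.

Every process $r\notin P'$ reads only variables in $K=I_p\cup(V\setminus X)$. Indeed, a variable in $I_r\cap X$ is not in $V'$, as otherwise $r\in P'$. It therefore lies in $X\cap(I_p\cup I_{p'})\subseteq I_p$.

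Now take two histories in which $p$ has the same view. They agree on $K$, by induction on the position: they agree on $I_p$ by assumption, and a variable outside $X$ is written by a process outside $P'$, so its value is determined by earlier values of $K$. Since $p'\notin P'$, we have $I_{p'}\subseteq K$, and so $p'$ also has the same view in both histories. Hence ${\sim_p}\subseteq{\sim_{p'}}$.
\end{proof}

\paragraph{Choosing Representatives.}
Next, we assign a representative to each configuration. We fix the view of the least informed process first, and then refine the choice for the better informed ones.

\begin{lemma}\label{lem:rep}
For every implementation $f$, there are a map $h$ from the set of configurations of $f$ to itself and a number $t$ with $1\le t\le d$ such that, for all configurations $x,y$ and processes $p$,
\begin{enumerate}
\item[\textup{(a)}] $h(x)$ has the same state as $x$,
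\item[\textup{(b)}] $x\sim_p y$ implies $h(x)\sim_p h(y)$, and
\item[\textup{(c)}] $|x|\le t$ implies $|h(x)|<t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chain}, we can number the processes so that ${\sim_1}\subseteq\dots\subseteq{\sim_n}$. Let $\tau_0(x)$ be the state of $x$, and for $1\le i\le n$ let
\[
\tau_i(x)=\{\,\tau_{i-1}(y)\mid y\sim_i x\,\}.
\]
The function $\tau_i$ takes at most $\exp_i(|Q|)$ values.

List the configurations in order of nondecreasing length; there are finitely many of each length. We define configurations $h_n(x),\dots,h_0(x)$ with $\tau_i(h_i(x))=\tau_i(x)$ by
\begin{align*}
h_n(x)&=\text{the first $y$ with $\tau_n(y)=\tau_n(x)$},\\
h_{i-1}(x)&=\text{the first $y\sim_i h_i(x)$ with $\tau_{i-1}(y)=\tau_{i-1}(x)$}.
\end{align*}
The second choice is possible because $\tau_{i-1}(x)\in\tau_i(x)=\tau_i(h_i(x))$. Put $h=h_0$. Then (a) holds by construction. Moreover, $h(x)\sim_1h_1(x)\sim_2\dots\sim_i h_i(x)$, so the inclusions give
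\begin{equation}\label{eq:stay}
h(x)\sim_i h_i(x)\qquad\text{for }1\le i\le n.
\end{equation}

For (b), let $x\sim_i y$. For all $j\ge i$ we have $x\sim_j y$, and hence $\tau_j(x)=\tau_j(y)$. The definition of $h_i(x)$ depends on $x$ only through $\tau_i(x),\dots,\tau_n(x)$. Thus $h_i(x)=h_i(y)$, and \eqref{eq:stay} gives $h(x)\sim_i h(y)$.

For (c), note that $|h(x)|=|h_n(x)|\le|x|$, by \eqref{eq:stay} and the order of the list. As $h_n$ takes at most $d$ values, some $t\in\{0,\dots,d\}$ is not the length of any $h(x)$. This $t$ satisfies (c), and $t\neq0$ because $h(\varepsilon,q_0)$ has length $0$.
\end{proof}

\paragraph{Folding an Implementation.}
By (b), each process can pass to the representative on its own. By (a), the automaton is unaffected when they all do so, and by (c), the views remain short.

\begin{proposition}\label{prop:fold}
If some implementation $f$ has no configuration of length less than $d$ with an error state, then $\varphi$ is realizable in $\mathcal A$.
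\end{proposition}

\begin{proof}
Take $h$ and $t$ for $f$ from Lemma~\ref{lem:rep}. For each process $p$, define a Moore machine $M_p$ whose states are the words over $2^{I_p}$ of length less than $t$. It starts in $\varepsilon$ and outputs $f_p(u)$ in state $u$. On reading the letter $\ell$ in state $u$, it moves to
\[
\view_p(h(x)),\qquad\text{where $x$ is any configuration of $f$ with $\view_p(x)=u\ell$},
\]
or to $\varepsilon$ if there is no such $x$. By (b), the choice of $x$ does not matter, and by (c), the result is a state. Together, these machines form a finite-state implementation $g$. We show the following invariant by induction on $|w|$:
\begin{quote}
For every configuration $(w,q)$ of $g$, there is a configuration $(\hat w,q)$ of $f$ with $|\hat w|<t$ such that each $M_p$ is in state $\view_p(\hat w)$ after reading $\view_p(w)$.
\end{quote}
For $w=\varepsilon$, take $\hat w=\varepsilon$. Now let $(we,q')$ be a configuration of $g$, where $e\in2^V$. Choose a configuration $(w,q)$ of $g$ with $q'\in\delta(q,e)$, and let $(\hat w,q)$ be given by the induction hypothesis. Since $we$ follows $g$, we have $e\cap O_p=f_p(\view_p(\hat w))$ for all $p$. So $\hat we$ follows $f$, and $x=(\hat we,q')$ is a configuration of $f$ with $|x|\le t$. On reading $e\cap I_p$, the machine $M_p$ moves from $\view_p(\hat w)$ to $\view_p(h(x))$. By (a) and (c), $h(x)$ has state $q'$ and length less than $t$, so it is the required configuration.

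Since $t\le d$, the invariant and the assumption on $f$ show that no configuration of $g$ has an error state. Hence $\mathcal N$ accepts no history of $g$, and $g$ satisfies $\varphi$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:main}
A syntactically safe LTL formula $\varphi$ is unrealizable in a weakly ordered architecture $\mathcal A$ if, and only if, it has a finite counterexample. In that case, $\mathcal P_d$ is a counterexample for $d=\exp_n(|Q|)$, where $n$ is the number of processes and $Q$ is the state set from Proposition~\ref{prop:nfa}.
\end{theorem}

\begin{proof}
If there is a counterexample, then no implementation satisfies $\varphi$. Conversely, suppose that $\mathcal P_d$ is not a counterexample. Then there is an implementation $f$ with $\sigma^f\models\varphi$ for all $\sigma\in\mathcal P_d$. Every history of $f$ of length less than $d$ is a prefix of one of these words, so $\mathcal N$ does not accept it. By Proposition~\ref{prop:fold}, $\varphi$ is realizable in $\mathcal A$.
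\end{proof}

\noindent
The single-process theorem~\cite[Theorem~5.4]{FT15} is the case $n=1$. The proof also recovers the safety case of the decidability result and the size bound of~\cite{FS05}.

\begin{corollary}
Realizability of syntactically safe LTL formulas in weakly ordered architectures is decidable. If such a formula is satisfied by any implementation of such an architecture, then it is satisfied by one with at most $d^{\,n}$ states per process.
\end{corollary}

\begin{proof}
Every history of $f$ is a prefix of some $\sigma^f$, so an implementation that satisfies $\varphi$ has no configuration with an error state. The hypothesis of Proposition~\ref{prop:fold} is therefore equivalent to realizability. It depends only on the values of the functions $f_p$ on words of length less than $d$, and there are finitely many possibilities to check.

For the size bound, restrict each $M_p$ to its reachable states. They all have the form $\view_p(h(x))$, including the initial state. Since $h(x)\sim_1h_1(x)$ and ${\sim_1}\subseteq{\sim_p}$, this view is determined by $\tau_1(x),\dots,\tau_n(x)$, and each of these takes at most $d$ values.
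\end{proof}

\section{Conclusion}

We have shown that, for syntactically safe formulas and weakly ordered architectures, an implementation that avoids the error states for $\exp_n(|Q|)$ steps can be folded into a finite-state implementation that avoids them forever. The completeness of finite counterexamples follows at once. Each hypothesis has a single role: weak ordering provides the chain of indistinguishability relations, and safety ensures that preserving the automaton state preserves correctness. The examples in~\cite[Propositions~5.7 and~5.8]{FT15} show that neither hypothesis can simply be dropped.

\end{document}
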